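# HORIZON-FREE CONTROL OF UNKNOWN LINEAR DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of choosing $T$ control inputs for a linear dynamical system whose parameters are unknown and whose state is hidden. Arora et al. (2018) solve it for symmetric systems, with a number of training rollouts that is polylogarithmic in $T$ and proportional to the control energy. We give a polynomial-time algorithm for *every* linear dynamical system. Its number of rollouts does not depend on the horizon, the control energy, the hidden dimension, or the norms of the system matrices. A lower bound against adaptive algorithms shows that this number is minimax optimal up to an absolute constant, at every horizon, for constant confidence and a given total noise level. The algorithm never learns a uniformly accurate model, which would cost $\Omega(\log T)$ rollouts. It relies instead on a regularized convex program whose solution cannot align itself with the errors of the model.

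## 1 Introduction

A basic question in reinforcement learning is whether longer tasks need more training episodes. A longer episode calls for more decisions, but it also yields more observations. Linear dynamical systems (LDSs) with quadratic costs are a natural place to determine how these effects balance.

Arora et al. (2018) showed that a long horizon can be cheap even when the state is hidden and the system never forgets its past. They represent a symmetric LDS in the wave-filter basis of Hazan et al. (2017), learn its coefficients, and plan by convex optimization. Their rollout count carries a factor of $L^2\log^5T$, where $L^2$ bounds the total energy of the control signal. For controls of constant amplitude, $L^2$ is itself of order $T$.

Their proof first obtains a model that predicts well on all inputs, and then transfers optimality from the model to the system. For general systems this route cannot eliminate $T$, because its first step already requires $\Omega(\log T)$ rollouts (Appendix A).

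We show that control itself has no such requirement. The minimax number of rollouts is the same, up to constants, for every horizon.

### 1.1 Our results

The system has inputs $x_t\in\mathbb R^n$, outputs $y_t\in\mathbb R^m$, and dynamics

$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,\Sigma).$$

Step $t$ costs $y_t^\top Qy_t+x_t^\top Rx_t$. Controls must satisfy $\|x_t\|\le1$ and $\|x_{1:T}\|\le L$. We measure the noise by

$$\tau=\operatorname{Tr}(Q\Sigma),\qquad \sigma^2=\|Q^{1/2}\Sigma Q^{1/2}\|_{\rm op}\le\tau .$$

As in Arora et al. (2018), $c$ is a number such that the optimal expected cost per step is at most $\tau+c$.

**Theorem 1.1** (Horizon-free control; informal). *For any LDS and any $T$ and $L$, Algorithm 1 finds controls whose expected average cost is within $\varepsilon$ of optimal, with probability $2/3$, in polynomial time, from*

$$O\left(n+\frac{n\tau}{\varepsilon}+\frac{n^2\sigma^2(c+\varepsilon)}{\varepsilon^2}\right)$$

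*rollouts. In the worst case, every algorithm needs $\Omega\big(n+n^2\sigma^2(c+\varepsilon)/\varepsilon^2\big)$ rollouts.*

| Result | Rollouts | Assumptions |
|---|---|---|
| Arora et al. (2018) | $n^2\dfrac{\rho^2\operatorname{Tr}\Sigma}{\lambda}\dfrac{c}{\varepsilon^2}\cdot L^2\log^5T$, times further logarithms | $A=A^\top$, $\Vert A\Vert_{\rm op}\le1$, $Q\succcurlyeq\lambda I$, norms of $B,C,D,Q$ at most $\rho$ |
| Theorem 2.4 | $O(n+n^2\tau c/\varepsilon^2)$ | none on $A,B,C,D$ |
| Theorem 2.5 | $\Omega(n+n^2\tau c/\varepsilon^2)$ | worst case, given $\tau$ |

Table 1: Rollouts at constant confidence, for $\varepsilon\le c$. Under the assumptions of the first row, $\tau\le\rho^2\operatorname{Tr}(\Sigma)/\lambda$.

There are two ingredients. The first is a set of 25 explicit probe signals. They give an unbiased model whose error has bounded *matrix variance*, however large $T$ is. The operator norm of that error may still diverge with $T$. The second ingredient is a dimension-free inequality showing that, for planning with a ridge penalty, matrix variance is all that matters.

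### 1.2 Related work

**Spectral filtering.** Our problem is that of Theorem 2.4 in Arora et al. (2018), which is the result we improve. Spectral filters have since been used to speed up online feedback control (Brahmbhatt et al., 2026). Our algorithm does not use them.

**Learning impulse responses.** Tu et al. (2017) estimate a length-$r$ response from $N\ge4r$ amplitude-bounded experiments, with $\mathcal H_\infty$ error $O(\sigma\sqrt{\log r/N})$. They also prove a matching lower bound for non-adaptive designs, and Appendix A is a variant of that bound. Zheng & Li (2020) allow arbitrary $A$, with at least $8nT$ rollouts. Djehiche et al. (2019) and Lee (2022) analyze regression on one trajectory that is longer than the response by logarithmic factors.

The complementary sequences in our probes are classical (Rudin, 1959; Golay, 1961), as is their use for measuring impulse responses (Foster, 1986). That method needs the full convolution. Our rollouts stop at time $T$, which is why we need a multiscale construction.

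**Control from an estimated model.** Dean et al. (2017) and, for constrained finite-horizon problems, Furieri et al. (2021) bound suboptimality through operator norms of the model error. Recent lower bounds address LQG controllers (Lee et al., 2026) and data-driven predictive control (He et al., 2026). Regularization is a familiar response to an uncertain model (El Ghaoui & Lebret, 1997; Coulson et al., 2019). We know of no earlier horizon-free guarantee for the present problem.

**Stability and Gaussian analysis.** The idea that a stable minimizer can generalize without uniform convergence comes from Bousquet & Elisseeff (2002) and Shalev-Shwartz et al. (2010). Their bounds involve a Lipschitz constant of the loss, which is unbounded here. We use Gaussian integration by parts (Stein, 1981) and the second-moment formula for the Gaussian divergence (Nualart, 2006). Bellec & Zhang (2021) apply the same tools to penalized regression. Our lower bound uses the hypercube method familiar from bandit optimization (e.g., Shamir, 2013).

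## 2 Statement of main theorem

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1** (Rollouts). *An LDS consists of real matrices $A,B,C,D$, of any hidden dimension, and a fixed initial state $h_1$. All of these are unknown. A rollout starts at $h_1$, applies inputs $x=x_{1:T}$, and reveals*

$$y_t=z_t+\sum_{s\le t}g_{t-s}x_s+\eta_t,\qquad 1\le t\le T.$$

*Here $z_t=CA^{t-1}h_1$, $g_0=D$, and $g_j=CA^{j-1}B$ for $j\ge1$. The noise vectors $\eta_t\sim\mathcal N(0,\Sigma)$ are independent across steps and rollouts. We abbreviate this as $y=z+Gx+\eta$.*

**Definition 2.2** (Control problem). *Given $Q,R\succcurlyeq0$, let*

$$\mathcal X=\{x:\ \|x_t\|\le1\text{ for all }t,\ \|x\|\le L\},$$

$$J(x)=\frac1T\sum_{t=1}^T\Big(\|Q^{1/2}(z+Gx)_t\|^2+x_t^\top Rx_t\Big),\qquad J^*=\min_{x\in\mathcal X}J(x).\tag{1}$$

*Training inputs and the returned control must lie in $\mathcal X$.*

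The expected average cost of $x$ is $J(x)+\tau$. We assume $1\le L\le\sqrt T$ without loss of generality: a larger $L$ gives the same set as $\sqrt T$, and $0<L<1$ reduces to $L=1$ by rescaling the inputs.

**Definition 2.3** (Probes and weights). *Define sign sequences of length $2^k$ by $p^0=q^0=(1)$ and the concatenations $p^{k+1}=(p^k,q^k)$, $q^{k+1}=(p^k,-q^k)$. Let $K$ be the largest integer with $2^{K+1}-1\le L^2$. The list $\mathcal U$ consists of 25 probes in $\mathbb R^T$:*

- *The impulse $(1,0,\dots,0)$.*
- *Two probes for each residue class modulo 12. For every $k\in\{0,\dots,K\}$ in the class, the first probe plays $p^k$ and the second plays $q^k$ at times $2^k,\dots,2^{k+1}-1$. Both are zero at all other times.*

*The weights are $\pi_t=\max(1,L^2/t)^{5/6}$ and $w_t=\pi_t/(14L^2)$.*

Every probe has entries in $\{0,\pm1\}$, and at most $L^2$ of them are nonzero.

**Theorem 2.4** (Horizon-free control). *Let $\varepsilon>0$ and $\delta\in(0,1)$, and consider any LDS with $J^*\le c$. Run Algorithm 1 with*

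$$\mu=\frac{\varepsilon}{200},\qquad P=\Big\lceil\ln\frac3\delta\Big\rceil,\qquad S\ge\max\left\{1,\ \frac{30000\,\tau}{\mu},\ \frac{30000\,n\sigma^2(c+2\mu)}{\mu^2}\right\}.$$

*With probability at least $1-\delta$, its output $\hat x\in\mathcal X$ satisfies $J(\hat x)\le J^*+\varepsilon$. For the least such integer $S$, the number of rollouts is*

$$100\,nSP=O\left(\Big(n+\frac{n\tau}{\varepsilon}+\frac{n^2\sigma^2(c+\varepsilon)}{\varepsilon^2}\Big)\log\frac3\delta\right),\tag{2}$$

*with an absolute implied constant. The running time is polynomial in the size of the data and in $\log(2+c)$ and $\log(2+1/\varepsilon)$.*

**Theorem 2.5** (Lower bound). *Fix any $n,m,T,L,\Sigma$, any $Q\ne0$, $c\ge0$ and $\varepsilon>0$, and let $R=0$. Suppose that an algorithm, possibly randomized and adaptive, uses at most $N$ rollouts. Suppose also that it achieves $J(\hat x)\le J^*+\varepsilon$ with probability at least $2/3$ on every LDS with $\|A\|_{\rm op}\le1$ and $J^*\le c$. Then*

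$$N\ge\max\left\{n,\ 10^{-5}\,\frac{n^2\sigma^2(c+\varepsilon)}{\varepsilon^2}\right\}.$$

At constant confidence, the bounds match for each fixed $\Sigma$ whenever $\tau\le n\sigma^2(1+c/\varepsilon)$. This holds, for example, if $m\le n(1+c/\varepsilon)$. If only the total noise $\tau$ is prescribed, a rank-one $\Sigma$ has $\sigma^2=\tau$. The minimax number of rollouts is then

$$\Theta\big(n+n^2\tau(c+\varepsilon)/\varepsilon^2\big)$$

for all values of the parameters.

The hypothesis $J^*\le c$ is condition (3) of Arora et al. (2018). The algorithm needs upper bounds on $c,\tau,\sigma$ only to choose $S$, and all its training inputs are fixed in advance. We have not optimized the constants.

**Algorithm 1: Regularized control from probe responses**

*Input:* rollout access, $Q,R$, and parameters $\mu,S,P$.

*Subroutine* $\mathrm{Fit}(S)$:

1. For each $u\in\mathcal U$ and $1\le a\le n$, run the inputs $x_t=u_te_a$ and $x_t=-u_te_a$, $S$ times each. Let $\bar y^{a,u}$ be half the difference of the two average responses.
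2. Let $\hat z$ be the average of all $50nS$ responses.
3. Let $\hat g_0,\dots,\hat g_{T-1}$ minimize $\sum_{a,u,t}\|\bar y^{a,u}_t-\sum_{s\le t}u_s\hat g_{t-s}e_a\|^2$.
4. Return the function $\hat J$ given by (1) with $(\hat g,\hat z)$ in place of $(g,z)$.

*Main routine:*

1. For $j=1,\dots,P$, obtain $\hat J_j=\mathrm{Fit}(S)$ and solve the convex program
$$x^{(j)}=\arg\min_{x\in\mathcal X}\ \hat J_j(x)+\mu\sum_{t=1}^Tw_t\|x_t\|^2.\tag{3}$$
2. Obtain $\hat J_0=\mathrm{Fit}(PS)$. Return the $x^{(j)}$ with the smallest value of $\hat J_0$.

## 3 Proof of main theorem

We first put the cost in a normalized form. Comparison with an integral gives $\sum_{t\le L^2}\pi_t\le6L^2$. Hence

$$\sum_{t=1}^T\pi_t\le7T,\qquad \sum_{t=1}^T\pi_t\|x_t\|^2\le7L^2\quad(x\in\mathcal X).\tag{4}$$

It follows that $v(x)=[\,1/\sqrt2\,;\sqrt{w_1}x_1;\dots;\sqrt{w_T}x_T]$ has norm at most 1 on $\mathcal X$.

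Let $M\in\mathbb R^{mT\times(1+nT)}$ have $t$-th block row

$$\frac{Q^{1/2}}{\sqrt T}\Big[\ \sqrt2\,z_t\quad \frac{g_{t-1}}{\sqrt{w_1}}\quad\cdots\quad\frac{g_0}{\sqrt{w_t}}\quad0\ \cdots\ 0\ \Big],$$

and define $\hat M$ in the same way from $(\hat g,\hat z)$. Then $J(x)=\|Mv(x)\|^2+\psi(v(x))$, where the input cost $\psi$ is convex and nonnegative. The penalty in (3) is $\mu\|v(x)\|^2$ minus a constant.

The theorem rests on two lemmas, proved in Subsections 3.1 and 3.2. Say that a random matrix $E$ has *variance at most $(\alpha,\beta)$* if its entries are jointly Gaussian with mean zero, and

$$\mathbb E[E^\top E]\preccurlyeq\alpha I,\qquad\mathbb E[EE^\top]\preccurlyeq\beta I.$$

**Lemma 3.1** (Learning dynamics in variance). *For every LDS, the error $\hat M-M$ of $\mathrm{Fit}(S)$ has variance at most $(30000\,\tau/S,\ 30000\,n\sigma^2/S)$.*

**Lemma 3.2** (Robustness of regularized control). *Let $\mathcal V$ be a nonempty compact convex subset of the unit ball, and let $\psi:\mathcal V\to[0,\infty)$ be convex and continuous. For any matrix $M$, put $F(v)=\|Mv\|^2+\psi(v)$, and suppose that $F^*=\min_{\mathcal V}F\le c$. Let $\mu>0$, and let $E$ have variance at most*

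$$(\alpha,\beta)=\Big(\mu,\ \frac{\mu^2}{c+2\mu}\Big).\tag{5}$$

*Then the minimizer $\hat v$ of $\|(M+E)v\|^2+\psi(v)+\mu\|v\|^2$ over $\mathcal V$ satisfies $\mathbb EF(\hat v)\le F^*+12\mu$.*

*Proof of Theorem 2.4.* Put $X_j=J(x^{(j)})-J^*\ge0$. By Lemma 3.1 and the choice of $S$, Lemma 3.2 applies with $\mathcal V=v(\mathcal X)$. It gives $\mathbb EX_j\le12\mu$. To leave room for numerical error, we use only $\mathbb EX_j\le13\mu$. By Markov's inequality and independence, some $j$ has $X_j\le39\mu$, except with probability $3^{-P}$.

Condition on the candidates. Let $E_0$ be the error of $\mathrm{Fit}(PS)$, and put $v_j=v(x^{(j)})$ and $\xi_j=E_0v_j$. Take $\beta$ as in (5), so that $\beta\le\mu/2$. The Gaussian vector $\xi_j$ satisfies $\mathbb E\|\xi_j\|^2\le\mu$. Its covariance is at most $(\beta/P)I$, since for every $r$,

$$\mathbb E\langle r,\xi_j\rangle^2\le\mathbb E\|E_0^\top r\|^2\le\beta\|r\|^2/P.$$

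Recall that a 1-Lipschitz function of a Gaussian vector with covariance at most $s^2I$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2s^2)}$. So, except with probability $3Pe^{-2P}$, every $j$ satisfies

$$|\langle Mv_j,\xi_j\rangle|\le2\sqrt\beta\,\|Mv_j\|,\qquad\|\xi_j\|^2\le(\sqrt\mu+2\sqrt\beta)^2\le6\mu.$$

Since $\|Mv_j\|^2\le c+X_j$, we have

$$4\sqrt\beta\,\|Mv_j\|\le4\mu+\sqrt{8\mu X_j}\le8\mu+X_j/2.$$

Expanding $\hat J_0(x^{(j)})=J(x^{(j)})+2\langle Mv_j,\xi_j\rangle+\|\xi_j\|^2$ now yields

$$\tfrac12X_j-8\mu\ \le\ \hat J_0(x^{(j)})-J^*\ \le\ \tfrac32X_j+14\mu.$$

The selected candidate therefore has excess cost at most $3\cdot39\mu+44\mu=161\mu<\varepsilon$. The total failure probability is at most $3^{-P}+3Pe^{-2P}\le3e^{-P}\le\delta$.

The computation consists of linear regressions and the programs (3), which are convex with quadratic constraints. The ellipsoid method solves them in polynomial time to the accuracy specified in Remark 3.5. □

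### 3.1 Learning the dynamics

The coefficient $g_{T-i}$ affects only the last $i$ outputs, so late coefficients must be learned from the short blocks of the probes. The next lemma shows that blocks twelve scales apart can share a probe at an acceptable loss.

**Lemma 3.3** (Excitation). *For every $f:\mathbb Z\to\mathbb R$ supported in $\{1,\dots,T\}$,*

$$Y^2:=\sum_{u\in\mathcal U}\sum_{r\ge0}\Big(\sum_{s=1}^Tu_sf(r+s)\Big)^2\ \ge\ \frac{L^2}{600}\sum_{i=1}^T\frac{f(i)^2}{\pi_i^2}.$$

*Proof.* Note that $2^K\le L^2<2^{K+2}$. Let $\Pi_k$ set a sequence to zero at all indices below $2^k$, and put $a_k=\|\Pi_kf\|$. Define $H_k:\ell^2(\mathbb Z)\to\ell^2(\mathbb Z;\mathbb R^2)$ by

$$(H_kf)(r)=\sum_{i=1}^{2^k}(p^k_i,q^k_i)\,f(r+2^k+i-1).$$

By induction and the parallelogram law, the squared moduli of the Fourier transforms of $p^k$ and $q^k$ sum to $2^{k+1}$ at every frequency. Thus $H_k^*H_k=2^{k+1}I$.

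At indices at least $2^{k+2}$, the output of $H_k^*$ depends only on indices at least $2^{k+1}$. So $2^{k+1}\Pi_{k+2}f=\Pi_{k+2}H_k^*\Pi_{k+1}H_kf$. Also, $\Pi_{k+1}H_jf$ depends only on the values of $f$ at indices at least $2^{k+1}+2^j$. These two facts give

$$\|\Pi_{k+1}H_kf\|\ge2^{(k+1)/2}a_{k+2},\qquad\|\Pi_{k+1}H_jf\|\le2^{(j+1)/2}a_{\max(j,k+1)}.$$

Fix $0\le k\le K$, and let $j$ range over the members of $\{0,\dots,K\}$ congruent to $k$ modulo 12. The two probes of this class show that $\|\Pi_{k+1}\sum_jH_jf\|\le Y$. By the triangle inequality,

$$2^{(k+1)/2}a_{k+2}\le Y+\sum_{j>k}2^{(j+1)/2}a_j+\sum_{j<k}2^{(j+1)/2}a_{k+1}.\tag{6}$$

Put $b_k=2^{3k/4}a_k$ and $b=\max_{0\le k\le K+2}b_k$. Multiplying (6) by $2^{k/4+1}$ and writing $j=k\pm12i$, we obtain

$$b_{k+2}\le2^{K/4+1}Y+b\sum_{i\ge1}\big(2^{3/2-3i}+2^{3/4-6i}\big)\le2\sqrt L\,Y+\frac b2 .$$

The impulse probe gives $\|f\|\le Y$, so $b_0,b_1\le2Y$. Hence $b\le4\sqrt L\,Y$. That is, $a_k^2\le16L\,2^{-3k/2}Y^2$ for $0\le k\le K+2$.

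Finally, split the indices into the intervals $[2^k,2^{k+1})$ for $0\le k\le K$, and a last interval $[2^{K+1},\infty)$ numbered $K+1$. On interval $k$ we have $\pi_i^{-2}\le(2^{k+1}/L^2)^{5/3}$. Therefore

$$\sum_i\frac{f(i)^2}{\pi_i^2}\le16\cdot2^{5/3}L^{-7/3}Y^2\sum_{k=0}^{K+1}2^{k/6}\le\frac{64}{2^{1/6}-1}\,\frac{Y^2}{L^2}\le\frac{600\,Y^2}{L^2}.\qquad\square$$

*Proof of Lemma 3.1.* Opposite inputs cancel in $\hat z$, and $z$ cancels in $\bar y^{a,u}$. The noise in $\hat z_t$ has covariance $\Sigma/(50nS)$, and the noise in $\bar y_t^{a,u}$ has covariance $\Sigma/(2S)$. All these noise vectors are jointly Gaussian and mutually uncorrelated, hence independent.

Fix $a$, and put $f(i)=g_{T-i}e_a$ for $1\le i\le T$, with $f=0$ elsewhere. Then $\mathbb E\bar y^{a,u}_{T-r}=\sum_su_sf(r+s)$. By Lemma 3.3, the regression for each output coordinate has Gram matrix $\mathcal G\succcurlyeq(L^2/600)\operatorname{diag}(\pi_i^{-2})$. The least-squares error in $f$ is thus a centered Gaussian with covariance

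$$\mathcal G^{-1}\otimes\frac{\Sigma}{2S}\ \preccurlyeq\ \frac{300}{SL^2}\operatorname{diag}(\pi_i^2)\otimes\Sigma.\tag{7}$$

These errors are independent across $a$, and independent of $\hat z$.

Let $E=\hat M-M$. For fixed vectors $v$ and $r$, both $\|Ev\|^2$ and $\|E^\top r\|^2$ are positive semidefinite quadratic forms in the errors. To bound their expectations, we may therefore replace the covariance in (7) by its upper bound. After this replacement, errors at different lags are independent too.

Write $\Gamma=Q^{1/2}\Sigma Q^{1/2}$. Block $(t,s)$ of $E$, for $s\le t$, involves the index $i=T-t+s$. Since $i\ge s$, we have $\pi_i\le\pi_s$. The $n$ columns of this block are independent, each with covariance

$$\frac{14L^2}{T\pi_s}\cdot\frac{300\pi_i^2}{SL^2}\,\Gamma\ \preccurlyeq\ \frac{4200\,\pi_i}{ST}\,\Gamma.$$

Within one block row or one block column, the indices $i$ are distinct. So those blocks are independent, and by (4) their covariance bounds sum to at most $29400\,\Gamma/S$. The first column of $E$ has $T$ independent blocks of covariance $\Gamma/(25nST)$. Adding variances gives

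$$\mathbb E\|Ev\|^2\le\frac{29400\,\tau}{S}\|v\|^2,\qquad\mathbb E\|E^\top r\|^2\le\Big(\frac{29400\,n}{S}+\frac1{25nST}\Big)\sigma^2\|r\|^2.\qquad\square$$

### 3.2 Robustness of regularized control

A matrix with variance at most $(\alpha,\beta)$ can be written as a finite sum $E=\sum_k\gamma_kE_k$. Here the $\gamma_k$ are independent standard Gaussians, and the deterministic matrices $E_k$ satisfy

$$\sum_kE_k^\top E_k\preccurlyeq\alpha I,\qquad\sum_kE_kE_k^\top\preccurlyeq\beta I.$$

Write $\partial_k=\partial/\partial\gamma_k$. The following lemma says that a vector which depends stably on $E$ cannot locate the directions in which $E$ is unusually large.

**Lemma 3.4.** *Let $v(\gamma)$ be locally Lipschitz, with $\mathbb E\|v\|^2<\infty$ and $\mathcal D:=\mathbb E\sum_k\|\partial_kv\|^2<\infty$. Then*

$$\sqrt{\mathbb E\|Ev\|^2}\le\sqrt{\alpha(\mathbb E\|v\|^2+\mathcal D)}+\sqrt{\beta\mathcal D}.$$

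*Proof.* Suppose first that $v$ is a polynomial. Let $\partial_k^*=\gamma_k-\partial_k$ be the adjoint of $\partial_k$ under the Gaussian measure. Then

$$Ev=\sum_k\partial_k^*(E_kv)+\sum_kE_k\partial_kv.$$

The matrix $[E_1\ E_2\ \cdots]$ has operator norm at most $\sqrt\beta$. So the second sum has mean squared norm at most $\beta\mathcal D$.

For the first sum, the relation $\partial_k\partial_l^*=\partial_l^*\partial_k+\mathbf 1_{k=l}$ gives

$$\mathbb E\Big\|\sum_k\partial_k^*(E_kv)\Big\|^2=\mathbb E\sum_k\|E_kv\|^2+\mathbb E\sum_{k,l}\langle E_k\partial_lv,E_l\partial_kv\rangle.$$

The first term is at most $\alpha\mathbb E\|v\|^2$. By Cauchy–Schwarz, the second is at most $\mathbb E\sum_{k,l}\|E_k\partial_lv\|^2\le\alpha\mathcal D$. The triangle inequality finishes the polynomial case.

Polynomials are dense in the Gaussian Sobolev space $W^{1,2}$. The general case follows from Fatou's lemma along an approximating sequence that also converges almost surely. □

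*Proof of Lemma 3.2.* Write $v=\hat v$, which is unique by strong convexity, and $r=(M+E)v$. Then

$$F(v)=\big(\|r\|^2+\psi(v)\big)-2\langle r,Ev\rangle+\|Ev\|^2.\tag{8}$$

We bound the expectation of each of the three terms.

*The estimated cost.* Compare $v$ with a fixed minimizer $v^*$ of $F$. Since $\mathbb E\|(M+E)v^*\|^2\le\|Mv^*\|^2+\alpha$ and $\|v^*\|\le1$,

$$\mathbb E\big[\|r\|^2+\psi(v)\big]\le F^*+2\mu,\qquad\text{and so}\qquad\mathbb E\|r\|^2\le c+2\mu.\tag{9}$$

*Stability.* Let $v,v'$ be the minimizers for two values $W$ and $W'=W+\Delta$ of the matrix $M+E$. Put $r=Wv$ and $r'=W'v'$. Optimality of $v$ implies

$$2\langle r,W(v'-v)\rangle+2\mu\langle v,v'-v\rangle+\psi(v')-\psi(v)\ge0.$$

Add the corresponding inequality for $v'$, and use $W'(v'-v)=r'-r-\Delta v$. The result is

$$\mu\|v'-v\|^2+\|r'-r\|^2\le\langle r'-r,\Delta v\rangle-\langle v'-v,\Delta^\top r\rangle.\tag{10}$$

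By Cauchy–Schwarz, this implies

$$\mu\|v'-v\|^2+\|r'-r\|^2\le\|\Delta v\|^2+\|\Delta^\top r\|^2/\mu.\tag{11}$$

Thus $v$ and $r$ are locally Lipschitz functions of $\gamma$. They and their derivatives grow at most polynomially, which justifies the integration by parts below.

*The prediction error.* Take $\Delta=tE_k$ in (11), divide by $t^2$, and let $t\to0$. Summing over $k$ and using (5) and (9),

$$\mathcal D\le\frac\alpha\mu+\frac{\beta\,\mathbb E\|r\|^2}{\mu^2}\le2.$$

Since $\beta\le\mu/2$, Lemma 3.4 gives

$$\mathbb E\|Ev\|^2\le(\sqrt{3\mu}+\sqrt\mu)^2\le8\mu.\tag{12}$$

*The cross term.* The same limit in (10) shows that, almost everywhere,

$$\langle\partial_kr,E_kv\rangle\ge\mu\|\partial_kv\|^2+\langle\partial_kv,E_k^\top r\rangle.$$

Integrating by parts and completing the square,

$$\begin{aligned}
\mathbb E\langle r,Ev\rangle&=\sum_k\mathbb E\big[\langle\partial_kr,E_kv\rangle+\langle\partial_kv,E_k^\top r\rangle\big]\\
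&\ge\sum_k\mathbb E\big[\mu\|\partial_kv\|^2+2\langle\partial_kv,E_k^\top r\rangle\big]\\
&\ge-\frac1\mu\sum_k\mathbb E\|E_k^\top r\|^2\ \ge\ -\frac{\beta(c+2\mu)}\mu=-\mu.
\end{aligned}\tag{13}$$

Substituting (9), (12) and (13) into (8) gives $\mathbb EF(v)\le F^*+12\mu$. □

**Remark 3.5** (Numerical accuracy). Suppose that (3) is solved to additive error $\zeta$, giving a feasible point $\tilde v$. Then

$$\mu\|\tilde v-v\|^2+\|(M+E)(\tilde v-v)\|^2\le\zeta.$$

Since $\mathbb E\|E\|_F^2\le(nT+1)\mu$, we get $\mathbb E\|E(\tilde v-v)\|^2\le(nT+1)\zeta$. By Cauchy–Schwarz, the bounds on the three terms of (8) worsen by $O\big(nT\zeta+\sqrt{nT\zeta(c+\mu)}\big)$. Taking $\zeta$ to be a small constant multiple of $\mu^2/(nT(c+\mu))$ gives the bound $13\mu$ used in the proof of Theorem 2.4.

## 4 Proof of the lower bound

Choose $b\in\mathbb R^m$ with $b^\top Qb=1$. If $\sigma>0$, take $b=\Sigma^{1/2}e/\sigma$, where $e$ is a top unit eigenvector of $\Sigma^{1/2}Q\Sigma^{1/2}$. By data processing,

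$$\mathrm{KL}\big(\mathcal N(sb,\Sigma)\,\|\,\mathcal N(s'b,\Sigma)\big)\le\frac{(s-s')^2}{2\sigma^2}.\tag{14}$$

Our systems have mean outputs along $b$, so we describe them by row vectors $g_j$ and scalars $z_t$. Any such sequences are realized by an LDS of hidden dimension $T$. Take $A$ to be the nilpotent shift with $e_i^\top A=e_{i+1}^\top$. Let $C=be_1^\top$, $D=bg_0$ and $h_1=z$, and let $B$ have rows $g_1,\dots,g_{T-1},0$.

*Proof of Theorem 2.5.* We prove the two bounds separately.

*The bound $N\ge n$.* Suppose that $n-1$ rollouts suffice. Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, and let $\kappa>0$. Set $g_{T-1}=\kappa\theta^\top$ and $z_T=\kappa+\sqrt{cT}$, with all other $g_j$ and $z_t$ zero. Then

$$J(x)=\frac1T\Big(\sqrt{cT}+\kappa(1+\langle\theta,x_1\rangle)\Big)^2,\qquad J^*=c.$$

A rollout reveals no more about $\theta$ than $\langle\theta,x_1\rangle$. Orthonormalize the successive first inputs, adding arbitrary directions where needed. We may then assume that the algorithm is told $\langle\theta,\xi_i\rangle$ for adaptively chosen orthonormal vectors $\xi_1,\dots,\xi_{n-1}$. Complete these to a basis with $\xi_n$.

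By rotation invariance, applied after each query, the coordinates of $\theta$ in this basis are uniform on the sphere. In particular, $\chi=\langle\theta,\xi_n\rangle$ is almost surely nonzero, its law does not depend on $\kappa$, and its sign is uniform given the observations.

So with probability at least $1/2$ we have $\chi\langle\hat x_1,\xi_n\rangle\ge0$. On this event $\langle\theta,\hat x_1\rangle\ge-\sqrt{1-\chi^2}$, and the excess cost is at least $\kappa^2\chi^4/(4T)$. For large $\kappa$ the failure probability exceeds $1/3$, a contradiction.

*The statistical bound.* Assume $\sigma>0$, and set

$$\Delta=\frac{16\varepsilon}{\sqrt{c+\varepsilon}},\qquad\kappa=\frac{\Delta}{L\sqrt n},\qquad\nu=\frac L{\sqrt{nT}}.$$

For $\omega=[\omega_1;\dots;\omega_T]\in\{\pm1\}^{nT}$, let $G_\omega$ have coefficients $g_{T-s}=\kappa\omega_s^\top$. Let $z=\nu G_\omega\omega+\sqrt{cT}\,e_T$. The mean response to $x$ is

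$$\bar y_\omega(x)=G_\omega(x+\nu\omega)+\sqrt{cT}\,e_T.$$

Its last entry is $\sqrt{cT}+\kappa(\langle\omega,x\rangle+L\sqrt{nT})$, which is at least $\sqrt{cT}$ on $\mathcal X$. The control $-\nu\omega$ lies in $\mathcal X$ and has $J=c$. Hence $J^*=c$.

Estimate $\omega$ by $-\operatorname{sign}(\hat x)$, with $\operatorname{sign}(0)=1$, and let $\phi$ be the fraction of wrong signs. Wrong coordinates contribute nonnegatively to $\langle\omega,\hat x\rangle$, so $\langle\omega,\hat x\rangle\ge-L\sqrt{(1-\phi)nT}$. Therefore

$$\sqrt{J(\hat x)}\ge\sqrt c+\Delta\phi/2.$$

Since $\sqrt{c+\varepsilon}-\sqrt c\le\Delta/16$, success forces $\phi\le1/8$. Thus $\mathbb E\phi\le\frac23\cdot\frac18+\frac13=\frac5{12}$ for every $\omega$.

Now let $\omega'$ differ from $\omega$ only in coordinate $i$ of $\omega_s$. Let $x^i\in\mathbb R^T$ be the $i$-th channel of $x$. Then

$$\begin{aligned}
\|\bar y_\omega(x)-\bar y_{\omega'}(x)\|&\le\|(G_\omega-G_{\omega'})(x+\nu\omega)\|+\nu\|G_{\omega'}(\omega-\omega')\|\\
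&\le2\kappa\big(\|x^i\|+\nu\sqrt T\big)+2\kappa\nu\sqrt T=2\kappa\Big(\|x^i\|+\frac{2L}{\sqrt n}\Big).
\end{aligned}$$

For every $x\in\mathcal X$, the square of this bound has average at most $36\kappa^2L^2/n=36\Delta^2/n^2$ over $(s,i)$.

Let $\mathbb P_\omega$ be the law of the whole interaction. By (14) and the chain rule, which permits adaptive inputs, the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})$ over $(s,i)$ is at most $18N\Delta^2/(n^2\sigma^2)$.

Any test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Apply this to each coordinate with $\omega$ uniform. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality give

$$\frac5{12}\ge\mathbb E\phi\ge\frac12\Big(1-\frac{3\Delta\sqrt N}{n\sigma}\Big).$$

Hence

$$N\ge\frac{n^2\sigma^2}{324\,\Delta^2}=\frac{n^2\sigma^2(c+\varepsilon)}{82944\,\varepsilon^2}.\qquad\square$$

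## 5 Conclusion

Near-optimal open-loop controls for any linear dynamical system with Gaussian observation noise can be learned from a number of rollouts that is independent of the horizon. For a given total noise level and constant confidence, we have determined the minimax number up to an absolute constant.

Three questions remain open. We have not shown that the factor $\log(1/\delta)$ in (2) is necessary. For a fixed $\Sigma$ of very large effective rank, we have not matched the term $n\tau/\varepsilon$. Finally, Theorem 2.5 concerns general systems with $R=0$, so faster rates may be possible when $R\succ0$, or for symmetric systems of bounded norm.

## A Uniform prediction is not horizon-free

Here we justify the claim in Section 1 about uniformly accurate models. The logarithmic obstruction is due to Tu et al. (2017, Theorem 1.3). We give a version for our finite-horizon error measure that allows adaptive inputs.

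**Theorem A.1.** *Let $n=m=1$, $L=\sqrt T$ and $\Sigma=\sigma^2>0$, with $T$ larger than an absolute constant. Suppose that, on every LDS, an algorithm uses $N$ rollouts and with probability at least $2/3$ returns a predictor $\hat y$ satisfying*

$$\sup_{x\in\mathcal X}\frac1T\|\hat y(x)-z-Gx\|^2\le\varepsilon.$$

*Then $N=\Omega(\sigma^2\log T/\varepsilon)$.*

*Proof.* Clearly $N\ge1$. Let $\ell=\lceil T/2\rceil$, and consider systems with $z=0$ and $g_j=0$ for $j\ge\ell$. For $0\le k<\ell$, put $\theta_k=2\pi k/\ell$ and

$$\zeta_k=\sum_{j=0}^{\ell-1}(1-j/T)\,g_j\,(\cos j\theta_k+\sin j\theta_k).$$

The matrix $(\cos j\theta_k+\sin j\theta_k)_{k,j}$ is $\sqrt\ell$ times an orthogonal matrix, and $1-j/T\ge1/2$. So $g=V\zeta$ for a matrix with $\|V\|_{\rm op}\le2/\sqrt\ell$.

For $x_t=e^{\mathrm it\theta_k}$, the number $\zeta_k$ is the real part minus the imaginary part of $x^*Gx/T$. The real and imaginary parts of $x$ lie in $\mathcal X$. A successful predictor therefore determines every $\zeta_k$ to within $2\sqrt\varepsilon$.

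Give $\zeta$ the prior $\mathcal N(0,(\sigma^2/N)I)$. Rollout $i$ has mean $X_ig$, where the convolution matrix $X_i$ satisfies $\|X_i\|_F^2\le\ell T$. Even for adaptive inputs, the posterior is Gaussian with precision

$$\Lambda=\sigma^{-2}\Big(NI+\sum_iV^\top X_i^\top X_iV\Big),\qquad\operatorname{Tr}\Lambda\le\frac{9N\ell}{\sigma^2}.$$

At least $T/4$ indices thus have $\Lambda_{kk}\le18N/\sigma^2$. For each of them, the posterior variance of $\zeta_k$ given any set of other coordinates is at least $1/\Lambda_{kk}$. Conditioning on these coordinates one at a time bounds the success probability by

$$\mathbb P\big(|Z|\le\sqrt{72N\varepsilon}/\sigma\big)^{T/4},\qquad Z\sim\mathcal N(0,1).$$

For this to reach $2/3$ we need $\mathbb P(|Z|>\sqrt{72N\varepsilon}/\sigma)\le2/T$. This forces $N\varepsilon/\sigma^2=\Omega(\log T)$. □
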